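\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\Cf}{C_{\mathrm{full}}}
\newcommand{\DM}{\textsf{Drop-Muon}}

\title{Drop-Muon Revisited: The First Layer Decides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gruntkowska, Maziane, Qu and Richt\'arik showed that updating every layer at every step minimizes the cost bound of \DM{} if and only if the first layer has the largest smoothness constant. Their proof solves a linear-fractional program, and a separate KKT argument gives one direction under $(L^0,L^1)$--smoothness. We prove both directions, in both regimes, by one direct comparison. The first layer supplies a lower bound on the cost, and occasionally freezing that layer supplies a competing schedule. The same two estimates bound the possible saving from above and below. We also prove the underlying iteration bounds from scratch, with their original constants. Finally, we give a short analysis of the stochastic method. The bound originally stated for it fails when the first layer is sampled very rarely. We prove it unchanged beyond an explicit horizon, and with one extra factor at every horizon.
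\end{abstract}

\section{Introduction}

Optimizers such as \textsf{Muon} \citep{muon}, \textsf{Scion} \citep{scion} and \textsf{Gluon} \citep{gluon} move each layer of a network in a direction of steepest descent for a norm attached to that layer. The \DM{} method of \citet{drop} moves only a random final segment of the layers, which shortens backpropagation.

The main theorem of that paper (Theorem 4.3, with its generalized smooth counterpart Theorem E.2) determines when this freedom lowers the guaranteed cost of training. The original proof finds the best sampling distribution and then checks whether it always selects the whole network. Our starting point is that this detour can be avoided:
\begin{center}
\emph{If any schedule beats full-network training, then so does one that freezes only the first layer.}
\end{center}
This observation reduces the theorem to two elementary estimates. No result from the literature is used in any of our proofs.

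\subsection{Background}

We minimize a continuously differentiable function $f$ on $\cX=\cX_1\times\dots\times\cX_b$, where $\cX_i=\R^{m_i\times n_i}$ holds the parameters of layer $i\in[b]:=\{1,\dots,b\}$. Each $\cX_i$ carries the trace inner product, the Euclidean norm $\norm{\cdot}_2$, and an arbitrary norm $\norm{\cdot}_{(i)}$ with dual $\norm{\cdot}_{(i)\star}$. We fix $0<\underline\rho_i\le\bar\rho_i$ with $\underline\rho_i\norm{\cdot}_2\le\norm{\cdot}_{(i)\star}\le\bar\rho_i\norm{\cdot}_2$. For the gradient block $\nabla_i f$ and iterates $X^k$, we abbreviate
\[
g_i(X):=\norm{\nabla_i f(X)}_{(i)\star},\qquad g_i^k:=g_i(X^k).
\]

\section{The Algorithm}

For $M\in\cX_i$, let $D_i(M)$ be a measurably chosen maximizer of $\inp{M}{\cdot}$ over the unit ball, so that
\begin{equation}\label{eq:lmo}
\norm{D_i(M)}_{(i)}\le1,\qquad \inp{M}{D_i(M)}=\norm{M}_{(i)\star}.
\end{equation}
The sharp operator is $M^\sharp=\norm{M}_{(i)\star}D_i(M)$.

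\DM{} draws i.i.d.\ sets $S^k\subseteq[b]$ of \emph{active} layers and leaves all other layers unchanged at step $k$. With exact gradients, the update is
\begin{equation}\label{eq:det}
X_i^{k+1}=X_i^k-\gamma_i^k\bigl(\nabla_i f(X^k)\bigr)^\sharp,\qquad i\in S^k,
\end{equation}
where a layer with zero gradient does not move. With stochastic gradients, it is
\begin{equation}\label{eq:sto}
M_i^k=(1-\beta)M_i^{k-1}+\beta\nabla_i f(X^k;\xi^k),\qquad
X_i^{k+1}=X_i^k-t_iD_i(M_i^k),\qquad i\in S^k,
\end{equation}
with $M_i^k=M_i^{k-1}$ for $i\notin S^k$. The samples $\xi^k$ are i.i.d.\ and independent of the active sets. The initialization is $M^{-1}=M^0=\nabla f(X^0;\xi^0)$.

\section{Cost Model}

In the model of \citet{drop}, a step with active set $S$ costs
\[
c_{\mathrm{ov}}+\sum_{i\ge\min S}c_i+\sum_{i\in S}c_i^\sharp .
\]
Here $c_{\mathrm{ov}}\ge0$ is an overhead, $c_i>0$ pays for the passes through layer $i$, and $c_i^\sharp\ge0$ pays for updating it. A schedule is charged its expected cost per step times the number of steps required by the convergence bound, ignoring rounding. As in the original, optimality always refers to this guaranteed cost.

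We make three \textbf{contributions}.
\begin{enumerate}
\item \textbf{A direct proof of the main theorem.} Theorem~\ref{thm:main} contains Theorems 4.3 and E.2 of \citet{drop} at full strength. It adds the converse of the latter and an estimate of the saving. The proof needs no change of variables, linear program, recursion or multipliers.
\item \textbf{Self-contained iteration bounds.} Theorems~\ref{thm:smooth} and~\ref{thm:gen} are the bounds that define the cost. For the second, completing a square replaces two applications of Jensen's inequality and a weighted Cauchy--Schwarz lemma.
\item \textbf{A short, corrected stochastic analysis.} Theorem 4.4 of \citet{drop}, which the cost criterion does not use, is false in its stated generality (Theorem~\ref{thm:counter}). Theorem~\ref{thm:sto} is a corrected version with the same $O(K^{-1/4})$ rate for each fixed sampling distribution.
\end{enumerate}

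\section{Randomized Progressive Training}

Let $p=(p_1,\dots,p_b)$ be a probability vector with $p_1>0$. Randomized Progressive Training takes $S^k=\{s^k,\dots,b\}$, where $s^k=s$ with probability $p_s$. Full-network training is $p=e_1:=(1,0,\dots,0)$. The probability that layer $i$ is active and the expected cost of a step are
\begin{equation}\label{eq:C}
P_i:=\sum_{s\le i}p_s,\qquad C(p):=c_{\mathrm{ov}}+\sum_{i=1}^b(c_i+c_i^\sharp)P_i .
\end{equation}
We put $\Cf:=C(e_1)$. Statements are numbered to match \citet{drop}, and all proofs are in the Appendix.

\subsection{Iteration Complexity -- Deterministic Gradient Setting}

\begin{assumption}\label{as:lb}
We have $f\ge f^\star$ for some $f^\star\in\R$. We write $\delta^0:=f(X^0)-f^\star$.
\end{assumption}

Each smoothness assumption below is imposed for every set $\{s,\dots,b\}$ that may be sampled, every $X\in\cX$, and every $\Gamma\in\cX$ supported on that set. When $p$ is being optimized, this means all $s\in[b]$. We write $L^\alpha_{i,s}\ge0$ for the constant denoted $L^\alpha_{i,\{s,\dots,b\}}$ in \citet{drop}, and keep the conventions used there. Thus $L^\alpha_{i,s}=0$ for $i<s$, constants that we divide by are positive, and freezing layers does not increase a constant:
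\begin{equation}\label{eq:mono}
L^\alpha_{i,s}\le L^\alpha_{i,1},\qquad \alpha\in\{0,1\}.
\end{equation}
One can always arrange \eqref{eq:mono}, because constants valid for the whole network remain valid for any subset of it.

\paragraph{Smooth case.}

\begin{assumption}\label{as:smooth}
$f(X+\Gamma)\le f(X)+\inp{\nabla f(X)}{\Gamma}+\frac12\sum_{i\ge s}L^0_{i,s}\norm{\Gamma_i}_{(i)}^2$.
\end{assumption}

\begin{theorem}\label{thm:smooth}
Under Assumptions~\ref{as:lb} and~\ref{as:smooth}, method \eqref{eq:det} with $\gamma_i^k=1/L^0_{i,s^k}$ satisfies
\[
\frac1K\sum_{k=0}^{K-1}\sum_{i=1}^b w_i^0\,\E\bigl[(g_i^k)^2\bigr]\le\frac{\delta^0}{K},
\qquad w_i^0:=\sum_{s\le i}\frac{p_s}{2L^0_{i,s}}.
\]
\end{theorem}

\paragraph{Generalized smooth case.}

\begin{assumption}\label{as:gen}
$f(X+\Gamma)\le f(X)+\inp{\nabla f(X)}{\Gamma}+\frac12\sum_{i\ge s}\bigl(L^0_{i,s}+L^1_{i,s}g_i(X)\bigr)\norm{\Gamma_i}_{(i)}^2$.
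\end{assumption}

The constants now enter through their averages
\[
A_i:=\sum_{s\le i}p_sL^0_{i,s},\qquad B_i:=\sum_{s\le i}p_sL^1_{i,s}.
\]

\begin{theorem}\label{thm:gen}
Under Assumptions~\ref{as:lb} and~\ref{as:gen}, run \eqref{eq:det} with $\gamma_i^k=(L^0_{i,s^k}+L^1_{i,s^k}g_i^k)^{-1}$. Put
\[
w_i^1:=\frac{P_i^2}{B_i},\qquad \bar w:=\frac1b\sum_{i=1}^b w_i^1,\qquad Q:=\sum_{i=1}^b\frac{P_i^2A_i}{B_i^2}.
\]
Then, for every $\varepsilon>0$ and $K\ge1$,
\[
K\ge\frac{2\delta^0Q}{\varepsilon^2\bar w^2}+\frac{2\delta^0}{\varepsilon\bar w}
\quad\Longrightarrow\quad
\min_{0\le k<K}\sum_{i=1}^b\frac{w_i^1}{\bar w}\,\E[g_i^k]\le\varepsilon .
\]
\end{theorem}

\subsubsection{Cost Optimization}

To control an unweighted sum over the layers, one replaces each weight by the smallest. Up to factors independent of $p$, the resulting costs are
\[
\Phi_\alpha(p):=\frac{C(p)}{\min_{i\in[b]}w_i^\alpha(p)},\qquad\alpha\in\{0,1\}.
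\]
The function $\Phi_0$ comes from Theorem~\ref{thm:smooth} and is the objective in Theorem 4.3 of \citet{drop}. The function $\Phi_1$ comes from the $1/\varepsilon$ term of Theorem~\ref{thm:gen} and is the objective in their Theorem E.2. Both are infinite when $p_1=0$, so nothing is lost by excluding that case.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $\alpha\in\{0,1\}$. Full-network training $p=e_1$ minimizes $\Phi_\alpha$ \textbf{if and only if}
\[
L^\alpha_{1,1}=\max_{i\in[b]}L^\alpha_{i,1}.
\]
More precisely, let $\ell_i:=2L^0_{i,1}$ if $\alpha=0$ and $\ell_i:=L^1_{i,1}$ if $\alpha=1$, and let $\ell_{\max}:=\max_i\ell_i$. Then
\begin{equation}\label{eq:gap}
(c_1+c_1^\sharp)(\ell_{\max}-\ell_1)\;\le\;\Phi_\alpha(e_1)-\inf_p\Phi_\alpha(p)\;\le\;\Cf\,(\ell_{\max}-\ell_1).
\end{equation}
\end{theorem}

The first layer moves only in full-network steps, so no schedule costs less than $\Cf\ell_1$. Full-network training costs $\Cf\ell_{\max}$. If $\ell_1<\ell_{\max}$, we can update the first layer in only a fraction $\ell_1/\ell_{\max}$ of the steps without lowering the smallest weight. Appendix~\ref{app:cost} writes out these three facts, which make up the whole proof.

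\subsection{Iteration Complexity -- Stochastic Gradient Setting}

For method \eqref{eq:sto}, \citet{drop} make two further assumptions.

\begin{assumption}\label{as:lip}
$\norm{\nabla_i f(X+\Gamma)-\nabla_i f(X)}_{(i)\star}\le\bigl(L^0_{i,s}+L^1_{i,s}g_i(X)\bigr)\norm{\Gamma_i}_{(i)}$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:var}
$\E_\xi[\nabla f(X;\xi)]=\nabla f(X)$ and $\E_\xi\norm{\nabla_i f(X;\xi)-\nabla_i f(X)}_2^2\le\sigma_i^2$ for all $X$ and $i$.
\end{assumption}

Let $K\ge0$ and $N:=K+1$, and put
\[
\kappa_i:=\bar\rho_i/\underline\rho_i,\qquad
R_i:=\sum_{s\le i}p_s\frac{L^0_{i,s}}{L^1_{i,s}},\qquad
\Lambda:=\sum_{s=1}^b p_s\max_jL^1_{j,s}.
\]
Their parameters are $\beta=N^{-1/2}$ and $t_i=\eta_iN^{-3/4}$, where $\eta_i>0$ and
\begin{equation}\label{eq:eta}
\eta_i^2\le\min\Bigl\{\frac1{4\beta B_i\Lambda},\ \frac{p_1}{16\kappa_i(1-\beta)P_iB_i\Lambda},\ 1\Bigr\}.
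\end{equation}
The middle entry is $+\infty$ when $\beta=1$. After multiplication by the common normalizer $\frac1b\sum_iP_i\eta_i$, their Theorem 4.4 asserts that $\cG\le\cE$, where
\begin{align*}
\cG&:=\min_{0\le k\le K}\sum_{i=1}^bP_i\eta_i\,\E[g_i^k],\\
\cE&:=3\sqrt\beta\,\delta^0+\sum_{i=1}^b\eta_i\bar\rho_i\sigma_i\bigl(6\beta+2P_i\sqrt\beta\bigr)
+\sum_{i=1}^b\eta_i^2\bigl(2\kappa_i\sqrt\beta+\tfrac12\beta^{3/2}\bigr)(A_i+B_iR_i).
\end{align*}

\begin{theorem}\label{thm:sto}
Under Assumptions~\ref{as:lb}, \ref{as:lip} and~\ref{as:var}, method \eqref{eq:sto} with these parameters satisfies:
\begin{enumerate}
\item[(i)] $\cG\le\cE$ if $N\ge p_1^{-8}$;
\item[(ii)] $\cG\le\frac{2}{1+p_1}\cE$ if $N\ge p_1^{-4}$;
\item[(iii)] $\cG\le\cE/p_1$ for every $N\ge1$.
\end{enumerate}
\end{theorem}

For $p_1=1$ this is the original statement. For $p_1<1$ it is weaker at short horizons. Some weakening is unavoidable, since no absolute constant can replace $1/p_1$ in (iii).

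\begin{theorem}\label{thm:counter}
For every $N\ge2$ there is a noiseless problem with two scalar layers and $p_1=1/(2N)$ that meets all hypotheses of Theorem~\ref{thm:sto} and has
\[
\frac{\cG}{\cE}\ge\frac{N^{1/4}}{16\,(3\log(2N)+1)}.
\]
\end{theorem}

The original argument breaks where Lemma H.5 of \citet{drop}, which bounds a sum over the sampled layers, is applied to a sum over all layers. We do not claim that the thresholds in (i) and (ii) are sharp.

\section{Prior Work on Progressive Training and Its Analysis}

\citet{rpt} introduced Randomized Progressive Training and compared schedules by iteration count times expected step cost. Sampling a block in proportion to its smoothness constant is a classical idea from coordinate descent \citep{nesterov}.

The only earlier proof of the optimality criterion that we know is that of \citet{drop}. In the smooth case they convert the ratio into a linear program, prove an exchange lemma, and solve the program by recursion. This also produces the optimal distribution, which the criterion does not need and which we do not rederive. In the generalized smooth case they obtain necessity from KKT conditions and supporting lemmas. Their exchange lemma shifts mass between adjacent indices, and our competing schedule is one explicit shift of that kind. Pairing it with the first-layer lower bound is what removes the need to solve either program.

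Theorems~\ref{thm:smooth} and~\ref{thm:gen} are due to \citet{drop}, the latter extending a result of \citet{gluon}. Our proof of Theorem~\ref{thm:smooth} is the standard descent argument that they also use. In the stochastic case, the one-step inequality and the splitting of the momentum error into drift and noise follow \citet{cm}. Absorbing the $L^1$ term into the descent is familiar from \citet{jin}, \citet{hubler} and \citet{gluon}. We adapt these ideas to frozen layers by summing errors over active steps only. This avoids both bounding gradients by function gaps along the trajectory and the resulting weighted recursion. \citet{sk} observed that conditions like Assumption~\ref{as:lip} force $f$ to be a sum of functions of single layers. We use this fact in Appendix~\ref{app:sto} only.

\appendix
\section*{Appendix}

\section{Convergence Results -- Deterministic Gradient Case}

Let $H_i^k:=L^0_{i,s^k}+L^1_{i,s^k}g_i^k$, with $L^1=0$ in the smooth case. Substituting the step \eqref{eq:det} into the smoothness inequality and using \eqref{eq:lmo} gives
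\begin{equation}\label{eq:descent}
f(X^k)-f(X^{k+1})\ge\sum_{i\in S^k}\frac{(g_i^k)^2}{2H_i^k},
\end{equation}
where terms with $g_i^k=0$ are zero. The left sides sum to at most $\delta^0$, and $S^k$ is independent of $X^k$.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The right side of \eqref{eq:descent} has expectation $\sum_iw_i^0\,\E[(g_i^k)^2]$. Sum over $k<K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $G:=\min_{k<K}\sum_iw_i^1\E[g_i^k]$, which we may assume positive, and let $\lambda:=G/(Q+G)\in(0,1]$. Completing the square gives $g^2/(2H)\ge ug-u^2H/2$ for every $u$. Apply this to the $i$th term of \eqref{eq:descent} with $u_i=\lambda P_i/B_i$ and take expectations:
\begin{align*}
\E[f(X^k)-f(X^{k+1})]
&\ge\sum_i\Bigl(P_iu_i\E[g_i^k]-\frac{u_i^2}{2}\bigl(A_i+B_i\E[g_i^k]\bigr)\Bigr)\\
&\ge\Bigl(\lambda-\frac{\lambda^2}2\Bigr)G-\frac{\lambda^2}{2}Q=\frac{G^2}{2(Q+G)}.
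\end{align*}
Summing yields $\delta^0>0$ and $K\le2\delta^0(Q/G^2+1/G)$. The last expression is strictly decreasing in $G$, so the hypothesis on $K$ forces $G\le\varepsilon\bar w$.
\end{proof}

\begin{remark}
Neither proof uses the shape of $S^k$. Both apply to any sampling with all $P_i>0$, once each sum $\sum_{s\le i}p_s(\cdot)$ is read as $\E[\mathbf 1_{\{i\in S^k\}}(\cdot)]$. They therefore also give the arbitrary-sampling bounds in Appendix D of \citet{drop}.
\end{remark}

\section{Optimizing the Cost -- Deterministic Gradient Case}\label{app:cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We drop the index $\alpha$. For either choice of weights, \eqref{eq:mono} gives
\[
w_i(p)\ge P_i/\ell_i,\qquad\text{with equality if $i=1$ or $p=e_1$.}
\]
In particular, $\Phi(e_1)=\Cf\ell_{\max}$.

For any $p$, all $P_i\ge p_1$, so $C(p)\ge p_1\Cf$ by \eqref{eq:C}. Hence
\[
\Phi(p)\ge\frac{C(p)}{w_1(p)}\ge\frac{p_1\Cf}{p_1/\ell_1}=\Cf\ell_1 .
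\]
This is the right inequality of \eqref{eq:gap}.

The left inequality is trivial if $\ell_1=\ell_{\max}$. Otherwise take $p_1=\ell_1/\ell_{\max}$ and $p_2=1-p_1$. Then $P_i=1$ for $i\ge2$, so every weight is at least $1/\ell_{\max}$, and
\[
\Phi(p)\le\ell_{\max}\bigl(\Cf-(1-p_1)(c_1+c_1^\sharp)\bigr)=\Phi(e_1)-(c_1+c_1^\sharp)(\ell_{\max}-\ell_1).
\]
This proves \eqref{eq:gap}. Since $c_1>0$, the gap in \eqref{eq:gap} vanishes exactly when $\ell_1=\ell_{\max}$.
\end{proof}

\section{Convergence Results -- Stochastic Gradient Case}\label{app:sto}

Since $p_1>0$, Assumption~\ref{as:lip} applies with $s=1$. Taking $\Gamma_i=0$ shows that $\nabla_if(X)$ depends on $X_i$ alone. Integrating from $0$ to $X$ then gives $f(X)=\sum_if_i(X_i)$ for some functions $f_i$. Each $f_i$ is bounded below, and the gaps $\delta_i:=f_i(X_i^0)-\inf f_i$ satisfy $\sum_i\delta_i\le\delta^0$. Integrating Assumption~\ref{as:lip} along a segment also gives, for $s\le i$ with $p_s>0$,
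\begin{equation}\label{eq:upper}
f_i(X_i+\Gamma_i)\le f_i(X_i)+\inp{\nabla_if(X)}{\Gamma_i}+\tfrac12\bigl(L^0_{i,s}+L^1_{i,s}g_i(X)\bigr)\norm{\Gamma_i}_{(i)}^2 .
\end{equation}

\subsection{A Single-Layer Estimate}

\begin{lemma}\label{lem:layer}
Let Assumptions~\ref{as:lb}, \ref{as:lip} and~\ref{as:var} hold. For any $t_i>0$ and $\beta\in(0,1]$, the average $\bar g_i:=\frac1N\sum_{k=0}^K\E[g_i^k]$ along \eqref{eq:sto} satisfies
\[
P_i\bar g_i\le\frac{\delta_i}{Nt_i}+2\bar\rho_i\sigma_i\Bigl(\frac1{N\beta}+P_i\sqrt\beta\Bigr)+t_i\Bigl(\frac2\beta-\frac32\Bigr)(A_i+B_i\bar g_i).
\]
\end{lemma}

\begin{proof}
Fix $i$ and run steps $k=0,\dots,K$. All sums below are over this range. The iterates lie in a bounded set, so all expectations are finite. Put
\[
I_k:=\mathbf 1_{\{i\in S^k\}},\qquad G_k:=\nabla_if(X^k),\qquad \zeta_k:=\nabla_if(X^k;\xi^k)-G_k,\qquad h_k:=I_k\bigl(L^0_{i,s^k}+L^1_{i,s^k}g_i^k\bigr).
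\]
By \eqref{eq:lmo} and the triangle inequality,
\[
\inp{G_k}{D_i(M)}\ge\norm{M}_{(i)\star}-\norm{M-G_k}_{(i)\star}\ge g_i^k-2\norm{M-G_k}_{(i)\star}.
\]
Use this in \eqref{eq:upper} at each active step, sum, and divide by $t_i$:
\begin{equation}\label{eq:sum}
\sum I_kg_i^k\le\frac{\delta_i}{t_i}+2\sum I_k\norm{M_i^k-G_k}_{(i)\star}+\frac{t_i}2\sum h_k .
\end{equation}
By \eqref{eq:sto}, we have $M_i^k-G_k=Y_k+Z_k$, where $Y_0=0$, $Z_0=\zeta_0$, and for $k\ge1$
\[
Y_k=(1-\beta I_k)(Y_{k-1}+G_{k-1}-G_k),\qquad Z_k=(1-\beta I_k)Z_{k-1}+\beta I_k\zeta_k .
\]

\emph{Drift.} Let $y_k:=\norm{Y_k}_{(i)\star}$. Assumption~\ref{as:lip} gives $y_k\le(1-\beta I_k)(y_{k-1}+t_ih_{k-1})$. Whether $I_k$ is $0$ or $1$, this implies $\beta I_ky_k\le(1-\beta)(y_{k-1}-y_k+t_ih_{k-1})$. Telescoping, we obtain
\begin{equation}\label{eq:drift}
\sum I_ky_k\le\Bigl(\frac1\beta-1\Bigr)t_i\sum h_k .
\end{equation}

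\emph{Noise.} Condition on all the sets $S^0,\dots,S^K$, and let $v_k$ be the conditional mean of $\norm{Z_k}_2^2$. The $\zeta_k$ remain martingale differences. Hence $v_0\le\sigma_i^2$, a frozen step leaves $v_k$ unchanged, and an active step $k\ge1$ gives $v_k\le(1-\beta)^2v_{k-1}+\beta^2\sigma_i^2$. Since $(1-\beta)^2\beta+\beta^2\le\beta$, induction yields
\[
v_k\le\sigma_i^2\bigl((1-\beta)^{2n_k}+\beta\bigr),\qquad n_k:=I_1+\dots+I_k,
\]
with $0^0=1$. Distinct active steps have distinct values of $n_k$, so $\sum I_k(1-\beta)^{n_k}\le1/\beta$. Therefore
\begin{equation}\label{eq:noise}
\E\sum I_k\norm{Z_k}_{(i)\star}\le\bar\rho_i\,\E\sum I_k\sqrt{v_k}\le\bar\rho_i\sigma_i\Bigl(\frac1\beta+NP_i\sqrt\beta\Bigr).
\end{equation}

Finally, $S^k$ is independent of $X^k$, so $\E\sum I_kg_i^k=NP_i\bar g_i$ and $\E\sum h_k=N(A_i+B_i\bar g_i)$. Insert \eqref{eq:drift} and \eqref{eq:noise} into the expectation of \eqref{eq:sum} and divide by $N$.
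\end{proof}

\subsection{Proof of Theorem~\ref{thm:sto}}

We have $B_i\le\Lambda$, $p_1\le P_i$ and $\kappa_i\ge1$. Thus \eqref{eq:eta} gives $\eta_i^2B_i^2\max\{4\beta,16(1-\beta)\}\le1$. This maximum is at least $(4-3\beta)^2$ when $\beta=1$ and when $\beta\le8/9$, which covers every $\beta=N^{-1/2}$. Hence
\begin{equation}\label{eq:small}
(4-3\beta)\eta_iB_i\le1 .
\end{equation}

\emph{Case $N\ge p_1^{-4}$.} Here $\theta_i:=\sqrt\beta/P_i\le1$. Multiply Lemma~\ref{lem:layer} by $\eta_i$, substitute $N=\beta^{-2}$ and $t_i=\eta_i\beta^{3/2}$, and use \eqref{eq:small}:
\[
\Bigl(1-\frac{\theta_i}2\Bigr)P_i\eta_i\bar g_i\le\sqrt\beta\,\delta_i+2\eta_i\bar\rho_i\sigma_i\bigl(\beta+P_i\sqrt\beta\bigr)+2\sqrt\beta\,\eta_i^2A_i .
\]
Now $(1-\theta_i/2)^{-1}\le1+\theta_i\le2$ and $\theta_iP_i\sqrt\beta=\beta$. Summing over $i$ gives
\[
\cG\le\sum_iP_i\eta_i\bar g_i\le2\sqrt\beta\,\delta^0+\sum_i\eta_i\bar\rho_i\sigma_i\bigl(6\beta+2P_i\sqrt\beta\bigr)+2\sqrt\beta\sum_i(1+\theta_i)\eta_i^2A_i .
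\]
Only the last sum remains to be compared with $\cE$. By \eqref{eq:mono}, $B_i\ge p_1L^1_{i,1}\ge p_1L^1_{i,s}$, so
\[
A_i+B_iR_i\ge(1+p_1)A_i .
\]
If $N\ge p_1^{-8}$, then $\theta_i\le p_1$, and (i) follows. In general $\theta_i\le1$, which gives (ii). Since $2/(1+p_1)\le1/p_1$, it also gives (iii) in this case.

\emph{Case $N<p_1^{-4}$.} Here $\sqrt\beta>p_1$, and the starting point already satisfies (iii). Apply \eqref{eq:upper} at $X^0$ with $\Gamma_i=-P_i\eta_iD_i(\nabla_if(X^0))$, and average over $s\le i$ with weights $p_s/P_i$:
\[
P_i\eta_ig_i^0\le\delta_i+\tfrac12P_i\eta_i^2(A_i+B_ig_i^0).
\]
By \eqref{eq:small}, $\eta_iB_i\le1$, so $P_i\eta_ig_i^0\le2\delta_i+\eta_i^2A_i$. Summing over $i$ yields $\cG\le\cE/\sqrt\beta\le\cE/p_1$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

Let $q:=1/(2N)$ and $p=(q,1-q)$. Both layers are $\R$ with the absolute value, and we take $\underline\rho_i=\bar\rho_i=1$, $\sigma_i=0$ and $X^0=0$. Define
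\[
\varphi(u):=\frac{q}{\min\{q+|u|,1\}},\qquad f(x_1,x_2):=\int_{-\infty}^{x_1}(\varphi(u)-q)\,du .
\]
We have $q\le\varphi\le1$, with $\varphi(u)=q$ for $|u|\ge1-q$. Thus $f$ is continuously differentiable, $f\ge f^\star:=0$, and $\delta^0\le q\log(1/q)$. Since $1/\varphi$ is $(1/q)$-Lipschitz,
\[
|\varphi(v)-\varphi(u)|\le\frac{\varphi(u)\varphi(v)}{q}\,|v-u|\le\Bigl(1+\frac{\varphi(u)-q}{q}\Bigr)|v-u| .
\]
So Assumption~\ref{as:lip} and \eqref{eq:mono} hold with $L^0_{1,1}=1$, $L^1_{1,1}=1/q$, and $L^0_{2,s}=L^1_{2,s}=q$ for $s=1,2$. For these constants,
\[
(P_1,A_1,B_1,R_1)=(q,q,1,q^2),\qquad(P_2,A_2,B_2,R_2)=(1,q,q,1),\qquad\Lambda\le2 .
\]
Every entry of the minimum in \eqref{eq:eta} is at least $1/32$, so $\eta_1=\eta_2=1/8$ is admissible. With this choice,
\[
\cE\le3\sqrt\beta\,q\log(1/q)+\tfrac1{64}\cdot\tfrac52\sqrt\beta\,(3q+q^2)\le qN^{-1/4}\bigl(3\log(2N)+1\bigr).
\]
On the other hand, the first layer is frozen in all of the steps $0,\dots,K-1$ with probability $(1-q)^K$. On that event, $g_1^k=1-q$ for every $k\le K$. Hence
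\[
\cG\ge\frac q8(1-q)^{N}\ge\frac q8(1-Nq)=\frac q{16}.
\]
Dividing the two estimates proves the claim. \qed

\end{document}
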